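# Four Studentized Observations Do Not Determine a Distribution: The Exact Replicate Threshold for Light-Tailed Errors With Bounded Density

Claude

*Autonomous unpublished manuscript*

Suppose that many datasets of size $n$ share one error distribution, but that each has its own arbitrary location and scale. How large must $n$ be for the error distribution to be recoverable? This is Kolmogorov's problem of reconstructing the type of a distribution from the law of a studentized sample. We show that four observations are not enough. There are distributions of different types, with compact support and densities of any prescribed finite smoothness, whose studentized samples of size four have exactly the same law. They can be chosen arbitrarily close to the normal, with nonzero skewnesses of opposite signs. The result is sharp, since five observations determine the type of every distribution with a bounded density and an exponential moment. In this class, an estimator that is consistent for all locations and scales exists if and only if $n\ge5$. We also show that, when no exponential moment is assumed, every additional replicate identifies new distributions in the location random effects model. This answers a question of Hart and Cañette.

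**Key Words:** Identifiability; Incidental parameters; Maximal invariant; Minimum distance estimation; Type of a distribution.

## 1. INTRODUCTION

Microarray experiments and short panels produce many samples, each too small to say much about its own distribution. If the samples differ only in location and scale, one may hope to learn their common shape by pooling them. The model is

$$X_{ij}=\mu_i+\sigma_i\epsilon_{ij},\qquad i=1,\dots,p,\quad j=1,\dots,n, \tag{1.1}$$

where $n\ge2$ is fixed, $p$ is large, and we assume the following.

A1. The errors $\epsilon_{ij}$ are independent, with a common continuous distribution $F$ of mean 0 and variance 1.

A2. The numbers $\mu_i\in\mathbb R$ and $\sigma_i>0$ are arbitrary unknown constants.

If the pairs $(\mu_i,\sigma_i)$ are instead a random sample, independent of the errors, then (1.1) is the *location-scale random effects* (LSRE) model of Hart and Cañette (2011). If in addition $\sigma_i$ is constant, it is their *location random effects* (LRE) model.

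Call a set or function on $\mathbb R^n$ *invariant* if it is unchanged when one increasing affine map is applied to all coordinates. On nonconstant samples, every invariant statistic is a function of the *configuration*

$$U_i=\left(\frac{X_{i1}-\bar X_i}{S_i},\dots,\frac{X_{in}-\bar X_i}{S_i}\right),$$

where $\bar X_i$ and $S_i$ are the sample mean and standard deviation. The law of $U_i$, denoted $Q_n(F)$, does not involve $(\mu_i,\sigma_i)$. It is defined for any continuous $F$ and depends only on the *type* of $F$, that is, on $F$ up to increasing affine maps. Also, $Q_{n+1}(F)$ determines $Q_n(F)$. Our question is: "For which $n$ does $Q_n(F)$ determine the type of $F$?"

The question matters in multiple testing, because the null distribution of a small-sample $t$-statistic depends on $F$. With this motivation, Hart and Cañette (2011) asked whether $F$ can be found without any assumption on the nuisance parameters. They gave methods free of the locations for the LRE model with $n\ge3$ and, under regularity conditions, for the LSRE model with $n\ge4$. The latter method must first estimate the distribution of the scales. A method free of both locations and scales has only $Q_n(F)$ to work with.

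Identification in the LRE model goes back to Reiersøl (1950) and Kotlarski (1967); see Li and Vuong (1998) and Capitao-Miniconi, Gassiat, and Lehéricy (2024) for estimation. The question about $Q_n$ originates with Kolmogorov and has a separate literature, surveyed by Kagan, Linnik, and Rao (1973). Zinger (1956) proved that $Q_6$ characterizes the normal type, and Prokhorov (1965) extended this to a class of light-tailed densities. Further sufficient conditions and a stability estimate are due to Zinger and Kagan (1976) and Zinger (1979). Six observations are convenient because they supply three independent differences, whose logarithms follow a location model. We know of no published result that decides the general problem for $n=4$ or $n=5$.

Let $\mathcal C$ be the class of distributions with mean 0, variance 1, a bounded density, and $Ee^{c|\epsilon|}<\infty$ for some $c>0$. Our results are listed below, the first being the main one.

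C1. The law $Q_4(F)$ does not determine $F$, even among compactly supported members of $\mathcal C$ with any given finite number of continuous derivatives. It need not determine even the sign of the skewness.

C2. This is sharp. If $F\in\mathcal C$, then $Q_5(F)$ determines its type among all continuous distributions.

C3. An estimator of $F\in\mathcal C$ that is consistent for every sequence of locations and scales exists if and only if $n\ge5$. The negative statement covers all estimators, invariant or not.

C4. With $n=3$, the differences from an LSRE model can have exactly the same law as those from an LRE model with another error distribution, both error distributions being in $\mathcal C$.

C5. With no tail restriction, the classes of distributions identified by $2,3,\dots$ replicates in the LRE model increase strictly. This answers the question in Section 7.2 of Hart and Cañette (2011).

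Section 2 proves C1 and Section 3 proves C2. Estimation is treated in Section 4, and the random effects results C4 and C5 in Section 5. Section 6 discusses what remains open.

## 2. FOUR REPLICATES ARE NOT ENOUGH

Throughout, $\Phi$ is the standard normal distribution function.

**Theorem 1.** *Let $\nu\ge1$ be an integer and let $\eta>0$. In each of the following cases there exist distributions $F$ and $\tilde F$, with mean 0, variance 1, compact support and densities in $C^\nu(\mathbb R)$, such that $Q_4(F)=Q_4(\tilde F)$.*

*(a) $\tilde F$ is the mirror image of $F$, the third moment of $F$ is not zero, and $\sup_x|F(x)-\Phi(x)|<\eta$.*

*(b) No affine map, increasing or decreasing, carries $F$ to $\tilde F$.*

The proof occupies Sections 2.1–2.4. Along a line segment of distributions, the law of four independent observations is a quartic polynomial. Such polynomial dependence is a familiar source of nonidentifiable mixtures; see Vandermeulen and Scott (2015). Here we need two single distributions rather than two mixtures. We build a segment that contains two pairs of distributions of equal type. These two coincidences force a third coincidence of configuration laws, between distributions whose types differ.

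### 2.1 A SEGMENT OF DISTRIBUTIONS

Fix $a,b,\lambda\in(0,1)$. Let $\xi_0,\xi_1,\dots$ be a Markov chain on $\{0,1\}$ with

$$P(\xi_{k+1}=1\mid\xi_k=0)=a,\qquad P(\xi_{k+1}=1\mid\xi_k=1)=b.$$

Let $H_r$ be the law of

$$Y=\sum_{k=0}^\infty\lambda^k\xi_k$$

when $P(\xi_0=1)=r$.

**Lemma 1.** *For every invariant Borel set $B\subset\mathbb R^4$, the function $\Pi(r)=H_r^{\otimes4}(B)$ is a polynomial of degree at most four, and*

$$\Pi(0)=\Pi(a),\qquad \Pi(1)=\Pi(b). \tag{2.1}$$

*Proof.* Conditioning on $\xi_0$ gives $H_r=(1-r)H_0+rH_1$, which proves the first claim. Write $Y=\xi_0+\lambda Y'$. Given $\xi_0=0$, the variable $Y'$ has law $H_a$, and given $\xi_0=1$ it has law $H_b$. Hence $H_0$ has the type of $H_a$, and $H_1$ has the type of $H_b$. ∎

### 2.2 TWO INTERPOLATION IDENTITIES

Put $r_\pm=(3\pm\sqrt7)/6$. Both numbers lie in $(0,1)$.

**Lemma 2.** *Every polynomial $\Pi$ of degree at most four satisfies*

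$$\Pi(r_+)-\Pi(r_-)=\frac{\sqrt7}{4}\Big\{\Pi(\tfrac23)-\Pi(0)\Big\}+\frac{\sqrt7}{4}\Big\{\Pi(1)-\Pi(\tfrac13)\Big\} \tag{2.2}$$

*and*

$$\Pi(\tfrac{32}{35})-\Pi(\tfrac1{35})=\frac{527}{625}\Big\{\Pi(\tfrac57)-\Pi(0)\Big\}+\frac{62}{125}\Big\{\Pi(1)-\Pi(\tfrac37)\Big\}. \tag{2.3}$$

*Proof.* For (2.2), use the basis $(6r-3)^k$, $0\le k\le4$. The points $0,\frac13,\frac23,1,r_\pm$ become $-3,-1,1,3,\pm\sqrt7$. Both sides vanish for even $k$. Both equal $2\sqrt7$ for $k=1$ and $14\sqrt7$ for $k=3$.

For (2.3), use the basis $(35r-25)^k$. The case $k=0$ is trivial, and the others read

$$7^k-(-24)^k=-\frac{527}{625}(-25)^k+\frac{62}{125}\{10^k-(-10)^k\}.$$

For $k=1,2,3,4$, both sides equal $31$, $-527$, $14167$ and $-329375$, respectively. ∎

We now choose two pairs of distributions.

- For part (a), take $(a,b)=(\frac23,\frac13)$ and the pair $H_{r_+},H_{r_-}$.
- For part (b), take $(a,b)=(\frac57,\frac37)$ and the pair $H_{32/35},H_{1/35}$.

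In each case (2.1) makes the right side of the corresponding identity vanish. Thus, for every $\lambda$, samples of size four from the two members of a pair give the same probability to every invariant set.

### 2.3 THE TYPES ARE DIFFERENT

*The pair for part (a).* Put $\zeta_k=2\xi_k-1$, $x=2r-1$ and $Z=\sum_{k\ge0}\lambda^k\zeta_k$. Then $Z$ is an increasing affine function of $Y$, and $E(\zeta_{k+1}\mid\zeta_k)=-\zeta_k/3$. The transition matrix is symmetric in the two states, so replacing $x$ by $-x$ replaces the law of $Z$ by that of $-Z$. Our pair corresponds to $x=\pm\sqrt7/3$. Its standardized members are therefore mirror images.

Every moment of $Z$ is affine in $x$. By symmetry, $EZ^2$ is constant and $EZ^3$ is proportional to $x$. Moreover $EZ=hx$, where $h=(1+\lambda/3)^{-1}$. The third cumulant thus has the form

$$\kappa(x)=EZ^3-3\,EZ\,EZ^2+2(EZ)^3=2h^3x(x^2-\beta)$$

for some constant $\beta$. When $x=1$ we have $Z=1+\lambda Z'$, where $Z'$ corresponds to $x=-\frac13$. Hence $\kappa(1)=\lambda^3\kappa(-\frac13)$, which gives

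$$\beta=\frac{27+\lambda^3}{27+9\lambda^3}>\frac79 .$$

It follows that $\kappa(\pm\sqrt7/3)\ne0$.

*The pair for part (b).* Both supports have smallest point 0 and largest point $y_*=(1-\lambda)^{-1}$. An affine map carrying one law to the other is therefore the identity or $y\mapsto y_*-y$.

The mean of $H_r$ is affine in $r$, with nonzero slope $\{1-\lambda(b-a)\}^{-1}$. This excludes the identity.

To exclude the reflection, note that $Y<\lambda^k$ forces $\xi_0=\dots=\xi_k=0$. Next choose $k_0$ with $\lambda^{k_0}y_*<1$. Then $\xi_0=\dots=\xi_{k+k_0}=1$ forces $Y>y_*-\lambda^k$. So, for $r,r'\in(0,1)$,

$$H_r\big([0,\lambda^k)\big)\le(\tfrac27)^k,\qquad H_{r'}\big((y_*-\lambda^k,y_*]\big)\ge r'(\tfrac37)^{k+k_0}.$$

These probabilities are unequal for large $k$.

### 2.4 SMOOTHNESS AND CLOSENESS TO THE NORMAL

It remains to choose $\lambda$. We use the counting argument that Erdős (1940) devised for Bernoulli convolutions, and include it for completeness. Write $\|u\|$ for the distance from $u$ to the nearest integer.

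**Lemma 3.** *There are $\theta\in[2,3]$ and $\gamma>0$ such that $\sum_{j\ge0}\|\theta^{-j}u\|^2\ge\gamma\log u$ for all sufficiently large $u$.*

*Proof.* For $\theta\in[2,3]$ and $\tau\in[1,3]$, let $K_j$ be a nearest integer to $\tau\theta^j$, and let $e_j=\|\tau\theta^j\|$. The function $(x,y)\mapsto y^2/x$ has bounded gradient on the convex region $0<y\le12x$. This region contains both $(K_j,K_{j+1})$ and $(\tau\theta^j,\tau\theta^{j+1})$. Hence, for an absolute constant $A$,

$$|K_{j+2}-K_{j+1}^2/K_j|\le A\max(e_j,e_{j+1},e_{j+2}).$$

Call the index $j$ *marked* if $e_j\ge1/(2A)$. Given $K_j$ and $K_{j+1}$, there are at most $A+1$ possible values of $K_{j+2}$. There is at most one if none of $j,j+1,j+2$ is marked.

Consider all $(\theta,\tau)$ with at most $\delta N$ marked indices in $\{0,\dots,N\}$. The number of sequences $(K_0,\dots,K_N)$ that they produce is at most a constant times

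$$\sum_{i\le\delta N}\binom{N+1}{i}(A+1)^{3i}.$$

Fix $\delta>0$ so small that this is $O\{(3/2)^N\}$. Each sequence confines $\theta$ to an interval of length $O(2^{-N})$, because $|\theta-K_N/K_{N-1}|\le2/K_{N-1}$. The values of $\theta$ in question therefore form a set of outer measure $O\{(3/4)^N\}$.

By the Borel–Cantelli lemma, almost every $\theta$ has more than $\delta N$ marked indices in $\{0,\dots,N\}$, for all large $N$ and all $\tau$. For such a $\theta$, write $u=\tau\theta^N$ with $1\le\tau<\theta$. The sum in the lemma is then at least $\delta N/(2A)^2$ when $u$ is large. ∎

Given the even-numbered digits $\xi_0,\xi_2,\dots$, the odd-numbered digits are independent Bernoulli variables. Their success probabilities are bounded away from 0 and 1, with bounds depending only on $a$ and $b$. Also,

$$|1-q+qe^{2\pi iv}|^2=1-4q(1-q)\sin^2(\pi v),\qquad |\sin\pi v|\ge2\|v\|.$$

So there is a constant $c_0>0$, not depending on $\lambda$ or $r$, such that

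$$|Ee^{2\pi iuY}|\le\exp\Big(-c_0\sum_{k\text{ odd}}\|\lambda^ku\|^2\Big).$$

Take $\lambda=\theta^{-1/(2m)}$, with $\theta$ from Lemma 3. The odd indices split into $m$ residue classes modulo $2m$, and Lemma 3 applies to each class. Thus

$$|Ee^{2\pi iuY}|=O\big(|u|^{-c_0\gamma m}\big).$$

When $c_0\gamma m>\nu+1$, Fourier inversion shows that every $H_r$ has a density in $C^\nu(\mathbb R)$.

Finally, in the setting of part (a), put $\Delta_k=\zeta_k+\zeta_{k-1}/3$. These variables are bounded, and given the past they have mean 0 and variance $8/9$. Moreover,

$$(1+\lambda/3)Z=\zeta_0+\sum_{k\ge1}\lambda^k\Delta_k .$$

Let $\alpha_k=\lambda^k\sqrt{1-\lambda^2}$. The conditional characteristic function of $\alpha_k\Delta_k$ is $\exp(-4\alpha_k^2t^2/9)+O(|\alpha_kt|^3)$. Successive conditioning gives

$$\Big|E\exp\Big(it\sum_{k\ge1}\alpha_k\Delta_k\Big)-\exp(-4\lambda^2t^2/9)\Big|\le C|t|^3\sum_{k\ge1}\alpha_k^3 .$$

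The right side tends to 0 as $\lambda\to1$, and so does $\sqrt{1-\lambda^2}\,\zeta_0$. The sum $\sum\alpha_k\Delta_k$ has mean 0 and variance $8\lambda^2/9$. Hence the standardized distribution function of $Z$ tends to $\Phi$, uniformly since $\Phi$ is continuous.

Taking $m$ large and standardizing each pair completes the proof of Theorem 1. ∎

### 2.5 AN EXPLICIT PAIR

Lemma 3 does not name a value of $\theta$. If compact support and smoothness are not required, a variant of the construction gives a fully explicit pair in $\mathcal C$.

For $0\le r\le1$, let $J^{(r)}$ have the distribution

$$P(J^{(r)}=0)=1-r,\qquad P(J^{(r)}=k)=2r\,3^{-k},\quad k\ge1.$$

Put $V=\sum_{k\ge1}2^{-k}J_k$, where the $J_k$ are independent copies of $J^{(2/3)}$. Let $L_r$ be the law of the independent sum $J^{(r)}+V$. Then $L_r$ is affine in $r$, and

$$L_{2/3}\text{ is }L_0\text{ dilated by }2,\qquad L_1\text{ is }L_{1/3}\text{ shifted by }1. \tag{2.4}$$

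By (2.2), $Q_4(L_{r_+})=Q_4(L_{r_-})$.

The variable $J^{(2/3)}$ is distributed as $J^{(1/3)}$ plus an independent fair Bernoulli variable. So $V$ has an independent summand that is uniform on $[0,1]$, and every $L_r$ has a density bounded by 1. Also $Ee^{tV}<\infty$ for $t<2\log3$. The standardized version of every $L_r$ therefore lies in $\mathcal C$.

Both $L_{r_+}$ and $L_{r_-}$ have lower endpoint 0, and both have moment generating functions that are finite exactly for $t<\log3$. Only the identity map could carry one to the other, and their means differ. They are thus of different types. Their skewnesses are about 1.31 and 1.84.

## 3. FIVE REPLICATES ARE ENOUGH

The next result shows that no such example exists in $\mathcal C$ with one more observation.

**Theorem 2.** *Let $F\in\mathcal C$, and let $\tilde F$ be any continuous distribution with $Q_5(\tilde F)=Q_5(F)$. Then $\tilde F$ has the same type as $F$.*

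As in the classical six-observation argument, we divide by an independent difference and take power moments. In place of the sixth observation we use the centering of the errors, in the spirit of the usual derivative proof of Kotlarski's lemma.

*Proof.* Let $\epsilon_1,\dots,\epsilon_5$ be independent, and put

$$D=|\epsilon_1-\epsilon_2|,\qquad R=D+|\epsilon_3-\epsilon_1|,\qquad D_*=|\epsilon_4-\epsilon_5|.$$

A tilde marks quantities computed under $\tilde F$. Every invariant statistic has the same law under $F$ and $\tilde F$.

*Step 1: Moments of $\tilde F$.* Let $W=\max_{2\le j\le4}|\epsilon_j-\epsilon_1|$. Since $F$ has a bounded density, $P(W\le v\mid\epsilon_1)\le Cv^3$ under $F$. Hence $E(|\epsilon_5-\epsilon_1|/W)^\alpha<\infty$ for $0<\alpha<3$. The statistic is invariant, so the same holds under $\tilde F$. By Fubini's theorem, $\tilde F$ has finite absolute moments of all positive orders below 3. We may therefore standardize $\tilde F$, and must show that $\tilde F=F$.

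The same argument applied to $D_*/D$ shows that $ED^{-\alpha}<\infty$ for $0<\alpha<1$ under both laws. Hölder's inequality then gives $E(D^{-\alpha}|\epsilon_j|)<\infty$ for $0<\alpha<\frac23$.

For a bounded measurable invariant function $w=w(\epsilon_1,\epsilon_2,\epsilon_3)$ and real $s$, define

$$M(s)=ED^s,\quad N(s)=E(D^s\epsilon_1),\quad A_w(s)=E(wR^s),\quad B_w(s)=E(wR^s\epsilon_3).$$

Since $R\ge D$, the integrals $M$ and $A_w$ converge absolutely on $(-\frac23,3)$ under both laws, and $N$ and $B_w$ do so on $(-\frac23,2)$. As Laplace transforms, they are real analytic on these intervals.

*Step 2: Two identities.* The statistic $w\,(R/D_*)^s$ is invariant, so

$$A_w(s)M(-s)=\tilde A_w(s)\tilde M(-s),\qquad |s|<\tfrac23 .$$

Let $c=\tilde A_1/A_1$, where the subscript 1 means $w\equiv1$. This function is positive and analytic on $(-\frac23,3)$, with $c(0)=1$. The last display shows that $c(s)=M(-s)/\tilde M(-s)$ for $|s|<\frac23$. By analytic continuation for each fixed $w$,

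$$\tilde A_w(s)=c(s)A_w(s),\qquad -\tfrac23<s<3. \tag{3.1}$$

The statistic $w\,(R/D_*)^s(\epsilon_3-\epsilon_4)/D_*$ is also invariant. For $-\frac23<s<-\frac13$, equating its expectations gives

$$B_w(s)M(-s-1)-A_w(s)N(-s-1)=\tilde B_w(s)\tilde M(-s-1)-\tilde A_w(s)\tilde N(-s-1).$$

Divide by $\tilde M(-s-1)$ and use (3.1). The result is

$$\tilde B_w(s)=c(s+1)B_w(s)+d(s)A_w(s), \tag{3.2}$$

where $d(s)$ does not depend on $w$. Taking $w\equiv1$ shows that

$$d(s)=\{\tilde B_1(s)-c(s+1)B_1(s)\}/A_1(s),$$

and this formula is analytic on $(-\frac23,2)$. So (3.2) holds throughout that interval, for every $w$.

*Step 3: The function $c$ is periodic.* Since (3.1) and (3.2) hold for all pairs $(w,s)$, we may now let $w$ depend on $s$.

For $s\ge0$, take $w=(D/R)^s$. Under either law, $A_w(s)=M(s)$ and $B_w(s)=E(D^s\epsilon_3)=0$. Therefore

$$\tilde M=cM\ \text{ on }[0,3),\qquad d=0\ \text{ on }[0,2). \tag{3.3}$$

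For $0\le s<1$, take $w=(D/R)^s(\epsilon_3-\epsilon_1)/R$. The variable $\epsilon_3$ is independent of $(\epsilon_1,\epsilon_2)$ and has mean 0 and variance 1. So, under either law,

$$B_w(s+1)=E\{D^s(\epsilon_3-\epsilon_1)\epsilon_3\}=M(s).$$

Equation (3.2) at $s+1$ now reads $\tilde M(s)=c(s+2)M(s)$. Comparison with (3.3) gives

$$c(s+2)=c(s),\qquad 0\le s<1.$$

Thus $c$ extends to a real analytic function on $\mathbb R$ with period 2.

*Step 4: Recovery of $F$.* We use Landau's theorem: a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point (Widder 1941, chap. II). The function $cM$ is analytic on $(0,\infty)$ and agrees with $\tilde M$ on $(0,3)$. Hence $\tilde M$ is finite and equal to $cM$ on all of $(0,\infty)$.

Since $c(2k)=1$ for every integer $k$, the symmetric variable $\epsilon_1-\epsilon_2$ has the same moments under both laws. It has an exponential moment under $F$, so it has the same distribution under both. Consequently $c\equiv1$, and by Fubini's theorem $\tilde F$ also has an exponential moment. Equation (3.1) now continues to $\tilde A_w(s)=A_w(s)$ for all $s>0$.

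Take $s=k$ and $w=\{(2\epsilon_3-\epsilon_1-\epsilon_2)/R\}^k$, which is bounded by $2^k$. This shows that $2\epsilon_3-\epsilon_1-\epsilon_2$ has the same moments under both laws. Up to a factor, it is the residual used in Theorem 1 of Hart and Cañette (2011). Its $k$th cumulant is $2^k+2(-1)^k$ times that of $\epsilon_1$, and this factor is nonzero for $k\ge2$. So $F$ and $\tilde F$ have the same cumulants, and $F=\tilde F$. ∎

Theorems 1 and 2 give the exact threshold.

**Corollary 1.** *The map $F\mapsto Q_n(F)$ is one-to-one on $\mathcal C$ if and only if $n\ge5$.*

## 4. CONSEQUENCES FOR ESTIMATION

The threshold also governs estimators that use the full data. We call $\hat F$ consistent if $\sup_x|\hat F(x)-F(x)|\to0$ in probability as $p\to\infty$.

**Theorem 3.** *Assume model (1.1) with A1 and A2.*

*(a) If $n\ge5$, there is an estimator that depends only on the configurations and is consistent for every $F\in\mathcal C$.*

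*(b) Let $n\le4$, and let $F,\tilde F$ be a pair from Theorem 1. No estimator is consistent at both $F$ and $\tilde F$ for every sequence $(\mu_i,\sigma_i)$. Moreover, for every $p$ and every test of $F$ against $\tilde F$, the suprema of the two error probabilities over the nuisance parameters sum to at least 1. The last statement also holds in the LSRE model, with suprema over the law of $(\mu_i,\sigma_i)$.*

### 4.1 A MINIMUM DISTANCE ESTIMATOR

To prove (a), use five observations from each dataset, and let $\hat Q$ be the empirical law of their configurations. For two laws on $\mathbb R^5$, let $\rho$ be the $L^2$ distance between their characteristic functions, weighted by the standard normal density. Then $E\rho^2\{\hat Q,Q_5(F)\}\le1/p$.

Let $\mathcal C_m$ consist of the members of $\mathcal C$ with density at most $m$ and $Ee^{|\epsilon|/m}\le m$. These sets increase to $\mathcal C$. Each is weakly compact, and on each of them weak convergence is equivalent to uniform convergence of distribution functions. The map $Q_5$ is continuous on $\mathcal C_m$ and, by Theorem 2, one-to-one. Its inverse on $Q_5(\mathcal C_m)$ is therefore continuous.

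Fix a dense sequence in each nonempty $\mathcal C_m$. Find the least $m$ whose sequence has a term $H$ with $\rho\{\hat Q,Q_5(H)\}<p^{-1/4}$, and let $\hat F$ be the first such term. If there is no such $m$, put $\hat F=\Phi$.

Suppose that $F\in\mathcal C_{m_0}$. With probability at least $1-p^{-1/2}$ we have $\rho\{\hat Q,Q_5(F)\}<p^{-1/4}$. On that event,

$$\hat F\in\mathcal C_{m_0}\qquad\text{and}\qquad \rho\{Q_5(\hat F),Q_5(F)\}<2p^{-1/4}.$$

Continuity of the inverse proves (a). ∎

### 4.2 THE LOWER BOUND

The proof of (b) is an argument of Hunt–Stein type. It suffices to treat $n=4$. One dataset is equivalent to the triple

$$(\mu+\sigma\bar\epsilon,\ \log\sigma+\log S_\epsilon,\ U),$$

where $\bar\epsilon$, $S_\epsilon$ and $U$ are the mean, standard deviation and configuration of its errors.

Draw $\log\sigma\sim N(0,v_1^2)$ and $\mu\sim N(0,v_2^2)$, independently of each other and of the errors. The total variation distance between $N(x,v^2)$ and $N(0,v^2)$ is at most $\min(1,|x|/v)$. Replace the first coordinate of the triple by $\mu$, and then the second by $\log\sigma$. This changes its law by at most

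$$E\min(1,|\sigma\bar\epsilon|/v_2)+E\min(1,|\log S_\epsilon|/v_1).$$

Choosing first $v_1$ and then $v_2$ large makes this arbitrarily small under both $F$ and $\tilde F$. The resulting triple $(\mu,\log\sigma,U)$ has the same law under both. So for every $\eta>0$ there is a law $G_\eta$ of $(\mu,\sigma)$ under which the two distributions of a dataset are within $\eta$ in total variation.

For $p$ independent datasets the distance is at most $p\eta$. The two error probabilities of any test then sum to at least $1-p\eta$. Letting $\eta\to0$ proves both testing statements.

Next, draw the pairs $(\mu_i,\sigma_i)$ independently from $G_{\eta_i}$, with $\eta_i=2^{-i-1}$. The two laws of the data are within $1/2$ of each other for every $p$. Suppose an estimator were consistent at $F$ and $\tilde F$ for every sequence. By dominated convergence it would be consistent under both of these mixtures. Their distance would then tend to 1, a contradiction. ∎

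There is no conflict with the identifiability theorem of Hart and Cañette (2011) for $n=4$, which concerns one fixed law of the random effects. Theorem 3 shows that their identification cannot be turned into estimation that is consistent uniformly in that law.

## 5. TWO FURTHER LIMITS IN RANDOM EFFECTS MODELS

### 5.1 LOCATION-FREE METHODS NEED FOUR REPLICATES

The LSRE estimator and the homoscedasticity test of Hart and Cañette (2011) use only differences within datasets, and both require $n\ge4$. The segment of Section 2.5 shows that no method based on differences can do either job consistently over all of $\mathcal C$ when $n=3$.

**Theorem 4.** *There are distinct $F,\tilde F\in\mathcal C$ with the following property. The vector $(X_{i1}-X_{i2},X_{i1}-X_{i3})$ has the same law in an LSRE model with errors $F$ and a nondegenerate two-point scale distribution as in an LRE model with errors $\tilde F$.*

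*Proof.* Every polynomial $\Pi$ of degree at most three satisfies

$$16\,\Pi(\tfrac56)=\Pi(0)+15\,\Pi(\tfrac23)+5\{\Pi(1)-\Pi(\tfrac13)\}.$$

Indeed, for $\Pi(r)=(6r-3)^k$ with $k=0,1,2,3$, both sides equal $16,32,64,128$, respectively.

Apply this to $\Pi(r)=L_r^{\otimes3}(B)$, where $B$ is any event determined by the differences. By (2.4), the last term vanishes. Hence differences from $L_{5/6}$ are distributed as $\sigma$ times differences from $L_0$, where $\sigma$ is independent of the latter and

$$P(\sigma=1)=\tfrac1{16},\qquad P(\sigma=2)=\tfrac{15}{16}.$$

Let $F$ and $\tilde F$ be the standardized versions of $L_0$ and $L_{5/6}$, with the standard deviations absorbed into the scales. If $F=\tilde F$, then $\sigma(\epsilon_1-\epsilon_2)$ would be distributed as a constant multiple of $\epsilon_1-\epsilon_2$. Second and fourth moments would give $E\sigma^4=(E\sigma^2)^2$, which is false. ∎

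### 5.2 WITHOUT A TAIL CONDITION, EVERY REPLICATE HELPS

Write the LRE model as $X_j=\mu+\epsilon_j$, where $\mu\sim G$ and the constant scale is absorbed into the mean-zero error law $F$. Let $\mathcal F_n$ be the class of pairs $(F,G)$ determined by the law of $(X_1,\dots,X_n)$. Marginalization gives $\mathcal F_n\subseteq\mathcal F_{n+1}$. Hart and Cañette (2011) asked whether these classes grow.

**Theorem 5.** *For every $n\ge2$, the set $\mathcal F_{n+1}\setminus\mathcal F_n$ contains a pair with smooth bounded densities and finite moments of all orders.*

Gaps in the support of a Fourier transform are a classical obstruction in such problems; see Jaming and Kolountzakis (2003). We choose the gaps so that exactly $n+1$ replicates are needed to cross them.

*Proof.* Let $\omega$ be an even, infinitely differentiable characteristic function that is positive on $(-1,1)$ and zero elsewhere. A normalized autocorrelation of a smooth bump will do. Let $g$ be its density, and put $T=n+\frac12$. Define

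$$\psi_\vartheta(t)=e^{-t^2/2}\sum_{k\in\mathbb Z}e^{ik\vartheta}\omega(t-kT).$$

By Poisson summation, the sum is the characteristic function of the law with mass $2\pi g(x)/T$ at each $x\in(\vartheta+2\pi\mathbb Z)/T$. So $\psi_\vartheta$ is the characteristic function of a law $F_\vartheta$ with a smooth bounded density. Near 0 it is smooth, even and free of $\vartheta$. Thus all the $F_\vartheta$ have mean 0 and the same finite moments. Let $G$ have characteristic function $\omega(2t)$.

With $n$ replicates, the joint characteristic function is

$$\omega\Big(2\sum_jt_j\Big)\prod_j\psi_\vartheta(t_j).$$

It vanishes unless $t_j=k_jT+x_j$ with $|x_j|<1$, and $|\sum_jt_j|<\frac12$. These conditions force $\sum_jk_j=0$, so the function does not depend on $\vartheta$. Since $F_0\ne F_\pi$, we have $(F_0,G)\notin\mathcal F_n$.

Now suppose that a competing pair, with error characteristic function $\chi$, gives the same law for $n+1\ge3$ replicates. Then

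$$\prod_{j=1}^{n+1}\chi(t_j)=\prod_{j=1}^{n+1}\psi_0(t_j)\qquad\text{whenever }\sum_jt_j=0. \tag{5.1}$$

Using two nonzero arguments gives $|\chi|=\psi_0$. On $\Omega=T\mathbb Z+(-1,1)$, put $u=\chi/\psi_0$. Using three nonzero arguments gives $u(s+t)=u(s)u(t)$ whenever $s,t,s+t\in\Omega$.

Both error laws have mean 0, so $u'(0)=0$. For $|t|<1$ it follows that $u(t)=\lim_{N\to\infty}u(t/N)^N=1$. Hence $u(kT+x)=u(T)^k$ for $|x|<1$.

In (5.1), take $t_2=\dots=t_{n+1}=-T/(n+1)$ and $t_1=T-T/(n+1)$. Since $T<n+1$, this gives $u(T)=1$, and so $\chi=\psi_0$. Finally, every real number is a sum of $n+1$ points of $\Omega$, so the characteristic function of $\mu$ is determined everywhere. Thus $(F_0,G)\in\mathcal F_{n+1}$. ∎

The laws $F_0$ and $F_\pi$ have different types, and $Q_n(F_0)=Q_n(F_\pi)$. If the exponential moment in the definition of $\mathcal C$ were weakened to finiteness of all moments, no number of replicates would therefore suffice.

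## 6. DISCUSSION

We close with the limits of these results and the questions they leave.

### 6.1 HOW EXCEPTIONAL IS THE FAILURE AT FOUR?

A count of dimensions suggests that four observations should suffice, since $Q_4(F)$ is a law on a two-dimensional sphere and $F$ is a function of one variable. Theorem 1 shows that they fail in every Kolmogorov neighborhood of the normal law. Our examples have a self-similar structure, however, and we do not claim that a typical distribution is undetermined. We do not know whether there are examples with infinitely differentiable or log-concave densities.

### 6.2 SYMMETRIC ERRORS

Our construction does not produce two symmetric distributions. Within the symmetric members of $\mathcal C$, five observations suffice by Theorem 2, and we have not decided whether fewer do.

### 6.3 RATES AND MULTIPLE TESTING

Theorem 3 concerns consistency only. For $n\ge5$ and $F\in\mathcal C$, simulation from $\hat F$ consistently estimates the null distribution of the $t$-statistic, whatever the locations and scales. Multiple testing also requires small relative error far in the tails, which would need a quantitative form of Theorem 2.
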